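# The Price of Tuning the Discount Factor in the Weak Aggregating Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weak Aggregating Algorithm with discounting (WAAd) merges hedging strategies using a discount factor and a learning rate. We ask how close an online learner can come to the cumulative loss of the WAAd whose two constant parameters are chosen in hindsight. Consider $T\ge70$ steps of the hedging game with $N\ge4$ experts, whose losses lie in $[-1,1]$ and are integer multiples of $1/K$, where $K\ge375$. We prove that the minimax regret is

$$\min\{N^{1/4}T^{3/4},\ T^{5/6}\}$$

up to a factor $O(\ln^3(NKT))$. The usual guarantee of order $\sqrt{T\ln N}$ therefore cannot be extended to the tuned algorithm by any method. The lower bound uses very large learning rates and an integer polynomial with a triple root. The upper bound holds for all $N\ge2$ and $K\ge1$, but its learner is not computationally efficient. For arbitrary real losses, the regret is linear in $T$ already with two experts.

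**Keywords:** Prediction with Expert Advice, Weak Aggregating Algorithm, Discounting, Parameter Tuning, Lower Bounds, Hedging

## 1. Introduction

A market maker must repeatedly decide what fraction of its clients' net position to hedge. Al-baghdadi et al. (2022) treat hedging models as experts and merge them with the Weak Aggregating Algorithm with discounting (WAAd). Their theorems compare the learner with the best expert. Their experiments run the WAAd with several discount factors and identify the best run afterwards. The factor has a large effect on profit, and the best value differs between currency pairs. They suggest adjusting it dynamically as future work.

In this paper we find how much any such adjustment can guarantee in terms of cumulative loss. The benchmark is the WAAd with the best constant discount factor and learning rate in hindsight. Since there are only two parameters, one might expect a regret close to $\sqrt T$. We show that on a fixed, sufficiently fine scale of losses the answer is $T^{3/4}$ for four experts, up to logarithmic factors. It grows like $N^{1/4}$ until there are about $T^{1/3}$ experts, and then stays at $T^{5/6}$.

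Discounted regret against a fixed decision is well understood when the factor is given (Chernov and Zhdanov, 2010; Zhang et al., 2024), and Yang et al. (2026) bound it for all factors at once. Our benchmark is different, because its decisions change with the factor. Grids of forgetting factors are merged for regression by Jacobsen and Cutkosky (2024) and Wang et al. (2026). Koolen et al. (2014) compete with the best learning rate in the absence of discounting. Han et al. (2013) develop a general theory of regret against families of strategies.

Tuning a real parameter of a discontinuous algorithm can force linear regret. The usual remedy is a smoothness or dispersion assumption (Gupta and Roughgarden, 2017; Balcan et al., 2018). We assume only that losses are recorded in whole ticks. To our knowledge, neither the lower nor the upper bound was previously known for this problem.

Two general devices are taken from Ben-David et al. (2009): fixing the benchmark by majority votes over blocks of coin tosses, and replacing an infinite class by finitely many strategies that read advice. The work here lies in finding how many bits of a discount factor the data can expose.

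Section 2 defines the game, Section 3 states the results and Section 4 constructs the hard example. The proofs are in the appendices.

## 2. Hedging with Expert Advice

### 2.1. The Hedging Game

Let $h\in[0,1]$ be the hedged fraction and let $x_t\in[-1,1]$ be the profit on the unhedged position at step $t$. The loss is the profit given up, $x_th$. This is the game of Al-baghdadi et al. (2022, Section 3.4), whose prediction is $\gamma=-h$. The experts are black boxes.

**Protocol 1** Hedging with Expert Advice

> **for** $t=1,2,\ldots,T$ **do**
> &emsp;the experts announce $h_t^1,\ldots,h_t^N\in[0,1]$
> &emsp;the learner $\mathcal L$ announces $h_t\in[0,1]$
> &emsp;nature announces $x_t\in[-1,1]$
> &emsp;expert $i$ loses $\ell_t^i=x_th_t^i$ and the learner loses $\ell_t=x_th_t$
> **end**

We write $\mathrm{Loss}_T(\mathcal L)=\sum_{t\le T}\ell_t$. A play has *resolution* $K$, for a positive integer $K$, if every $K\ell_t^i$ is an integer. This does not restrict the learner's predictions.

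### 2.2. Weak Aggregating Algorithm with Discounting

The discounted loss of expert $i$ is a polynomial in the discount factor,

$$L_t^i(z)=\sum_{s=1}^t z^{t-s}\ell_s^i .$$

For $\alpha\in(0,1]$ and $\eta>0$, let $\mathcal W_{\alpha,\eta}$ be the WAAd with equal initial weights. It predicts

$$h_t=\sum_i p_t^ih_t^i,\qquad p_t^i\propto\exp\big(-\eta\alpha L_{t-1}^i(\alpha)\big).$$

An expert with the least discounted loss is a *leader*. As $\eta\to\infty$, the predictions converge to the average prediction of the leaders. We denote this limit by $\mathcal W_{\alpha,\infty}$.

## 3. Regret to the Best Parameters

Define

$$V(T,N,K)=\inf_{\mathcal L}\ \sup\Big(\mathrm{Loss}_T(\mathcal L)-\inf_{0<\alpha\le1,\ \eta>0}\mathrm{Loss}_T(\mathcal W_{\alpha,\eta})\Big).$$

The learner knows $T$, $N$ and $K$, and the supremum is over plays of resolution $K$. Since nature may announce $x_t=0$, the value is non-decreasing in $T$.

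**Theorem 1** *There is an absolute constant $c>0$ such that for all $N\ge4$, $K\ge375$ and $T\ge70$,*

$$V(T,N,K)\ge c\min\{N^{1/4}T^{3/4},\ T^{5/6}\}.$$

*The bound also holds in expectation for randomised learners, with experts and nature that ignore the learner's moves.*

**Theorem 2** *There is an absolute constant $C$ such that for all $N\ge2$, $K\ge1$ and $T\ge1$,*

$$V(T,N,K)\le C\min\{N^{1/4}T^{3/4},\ T^{5/6}\}\ln^3(NKT).$$

The experiments of Al-baghdadi et al. (2022) discount by at most 20%. A restriction of this kind does not change the rate.

**Corollary 3** *Fix $\alpha_0\in(0,1)$ and restrict the benchmark to $\alpha\in[\alpha_0,1]$. For $N\ge4$ and $K\ge375$, the bound of Theorem 1 still holds, with $c$ and the least admissible $T$ depending only on $\alpha_0$.*

Finite resolution is needed for sublinear regret. This follows by adapting the classical bisection argument for thresholds.

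**Proposition 4** *If losses may be arbitrary real numbers in $[-1,1]$, then with the two experts $h^1\equiv1$ and $h^2\equiv0$ the minimax regret is at least $\frac13\lfloor T/3\rfloor$.*

The lower bounds are proved in Appendix A, and Theorem 2 in Appendices B and C.

**Remark 5** *If the benchmark is restricted to $\eta\le H$, where $H\ge1$, its weights are Lipschitz in the parameters with a constant polynomial in $HT$. Merging a grid then gives regret $O(\sqrt{T\ln(HNT)})$. So the lower bounds necessarily concern very large learning rates, at which the WAAd follows the discounted leader.*

## 4. The Hard Example

The example hides $k$ bits in the discount factor. Each bit determines the benchmark's decision on about $q$ coin tosses and is chosen afterwards to agree with their majority. This gives regret of order $k\sqrt q$.

To expose a bit, two experts must be almost exactly tied, and arranging this takes about $k$ steps. Each coin toss destroys the tie. We restore it in three steps by using a triple root of an integer polynomial. In addition, $J$ pairs of experts prepare their ties in parallel.

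### 4.1. Cycles

Put

$$J=\min\{\lfloor N/2\rfloor-1,\ \lfloor(T/70)^{1/3}\rfloor\},\qquad q=\lfloor\sqrt{T/(70J)}\rfloor,\qquad k=Jq,\qquad n=2k .$$

Then $1\le J\le q$. We measure hedge fractions and losses in *units* of $\lfloor K/375\rfloor/K$. One unit lies between $1/750$ and $1/375$.

The experts consist of two *guards* and $J$ ordered pairs. Time is divided into cycles of five steps, and in each cycle at most one pair is *active*. Table 1 specifies a cycle. All random signs are independent and uniform on $\{-1,1\}$.

Table 1: Outcomes and Hedge Fractions (in Units) in One Cycle

| Step | Outcome | Guards | Inactive pair | Active pair |
|---|---|---|---|---|
| 1 | random sign | 375, 375 | 375, 375 | 0, 0 |
| 2 | random sign $x$ | 0, 375 | 125, 125 | 250, 125 |
| 3, 4, 5 | 1 | 0 for the guard that lost less at step 2, and 375 for the other | $125+d^+$, $125+d^-$ | $125+d^+$, $125+d^-$ |

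Here $d^\pm=\max(\pm d,0)$, and the integer $d\in[-125,125]$ is chosen separately for each pair and step. Spare experts behave like members of an inactive pair with $d=0$.

For a pair, let $D(z)$ be the discounted loss of its first member minus that of its second. A cycle replaces $D$ by $z^5D+P$, and we call $P$ the *block* written by the pair. Let

$$F(z)=5z-1 .$$

An inactive pair can write any of $0,\pm1,F,\pm F^2$. The active pair always writes

$$xF^3=x(125z^3-75z^2+15z-1).$$

The first coefficient comes from step 2, and the other three are chosen once $x$ is known.

### 4.2. Stages

A stage consists of $7q$ cycles. The play begins with $J-1$ stages in which no pair is active. These are followed by stages $s=1,\ldots,k$. This takes at most $70Jq^2\le T$ steps, and any remaining outcomes are zero.

Pair number $s\bmod J$ is active in the last $q$ cycles of stage $s$. Call such a cycle *successful* if its first outcome is $+1$. Let $X_s$ be the sum of the second outcomes of the successful cycles of stage $s$. Put $\sigma_s=1$ if $X_s\ge0$ and $\sigma_s=-1$ otherwise.

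Before becoming active, the pair has been inactive for at least $(7J-1)q\ge3n$ cycles. In the last $3n$ of these it writes the polynomial

$$S_s=w^{n-s}\Big(F-w^n-\sum_{l\le s-J}\sigma_lw^{n+J+l}\Big)-F^2\sum_{s-J<l<s}\sigma_lw^{J+l-s},\qquad w=z^5, \tag{1}$$

where the sums are over $l\ge1$. That is, the block multiplying $w^j$ is written $j$ cycles before the last inactive cycle. All unspecified blocks are zero.

This can be done online. The powers of $w$ in (1) are distinct and at most $2n$. The first part uses only signs known at the end of stage $s-J$, before the writing starts. The second part is written in the last $J\le q$ inactive cycles, when $\sigma_1,\ldots,\sigma_{s-1}$ are known.

## 5. Conclusion

For at least four experts and resolution at least 375, we have found the cost of competing with the best WAAd in hindsight, up to a factor polylogarithmic in $NKT$. The lower bound applies to every learner, including those that vary the discount factor over time.

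The result concerns the worst case and has a small constant, so it does not predict behaviour on a particular trading dataset. It remains open to find the rates for two or three experts, for binary losses, and for experts restricted to cylinder hedging models. It is also open whether an efficient learner can attain Theorem 2.

## Appendix A. Proofs of the Lower Bounds

**Proof** [of Theorem 1]

Use the example of Section 4. Every learner has expected loss zero at steps 1 and 2 of a cycle and non-negative loss at the other steps. It therefore suffices to find a benchmark with sufficiently negative expected loss.

*The discount factor.* After the play, choose $\alpha\in(1/5,1/4)$ such that

$$F(\alpha)=a^n(1+\varepsilon),\qquad\text{where } a=\alpha^5,\quad \varepsilon=\sum_{l=1}^k\sigma_la^{J+l}.$$

A solution exists because the left side is smaller than the right at $1/5$ and larger at $1/4$. We have $a<1/1024$ and $|\varepsilon|\le a^J/1000$. Substitution in (1) gives

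$$S_s(\alpha)=a^{2n}\Big(\sum_{l=s}^k\sigma_la^{J+l-s}-(2\varepsilon+\varepsilon^2)\sum_{s-J<l<s}\sigma_la^{J+l-s}\Big).$$

The term $l=s$ dominates, so $\sigma_sS_s(\alpha)\ge a^{2n+J}/2$.

Consider the active pair at the start of any active cycle of stage $s$. Every block has modulus at most 1 at $\alpha$. Hence the blocks preceding $S_s$ contribute at most $2a^{3n}$ to $|D(\alpha)|$. The blocks following $S_s$ contribute at most $F(\alpha)^3/(1-a)\le2a^{3n}$. Since $n\ge J+q$,

$$\sigma_sD(\alpha)\ge\tfrac12a^{2n+J+q-1}-4a^{3n}>0. \tag{2}$$

Step 1 preserves this sign.

*The leaders.* After any step, the earlier steps contribute at most $375\alpha/(1-\alpha)<125$ units to a difference of discounted losses. So an expert that has just lost at least 125 units less than another is strictly ahead of it.

It follows that the guard that lost less at step 2 is the unique leader after each of steps 2 to 5. Thus $\mathcal W_{\alpha,\infty}$ loses nothing at steps 3 to 5.

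After step 1 of a successful cycle, the active pair is ahead of all other experts. By (2), the prediction of $\mathcal W_{\alpha,\infty}$ at step 2 is then $187.5-62.5\sigma_s$ units. In every other cycle, step 1 leaves the previous leading guard in the lead. The exception is the first cycle, in which all experts remain tied after step 1.

*The loss.* Apart from the terms $-62.5\sigma_s$, every prediction of $\mathcal W_{\alpha,\infty}$ at a random step is determined by earlier outcomes and contributes zero in expectation. Therefore

$$\mathbb E\,\mathrm{Loss}_T(\mathcal W_{\alpha,\infty})\le-\frac{62.5}{750}\sum_{s=1}^k\mathbb E|X_s| .$$

Each $X_s$ is a sum of $q$ independent variables equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. So $\mathbb EX_s^2=q/2$ and $\mathbb EX_s^4\le3q^2/4$. Hölder's inequality gives

$$\mathbb E|X_s|\ge(\mathbb EX_s^2)^{3/2}(\mathbb EX_s^4)^{-1/2}\ge\sqrt{q/6}.$$

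The infimum of the loss over finite $\eta$ is at most the loss of $\mathcal W_{\alpha,\infty}$. The expected regret is therefore at least $Jq^{3/2}/30$. This has order $J^{1/4}T^{3/4}$, and $J$ has order $\min\{N,T^{1/3}\}$. ■

**Proof** [of Corollary 3]

Choose an integer $g$ with $5^{-1/g}\ge\alpha_0$. Run the example for $\lfloor T/g\rfloor$ steps, inserting $g-1$ zero outcomes after each step. At the original steps, the factor $\alpha^{1/g}$ produces the same leaders as $\alpha$ did. ■

**Proof** [of Proposition 4]

Let $D=L^1-L^2$. Nature maintains an open interval, initially $(0,1/30)$, with midpoint $y$. It repeats the following three steps.

First it announces $1/10$. Then it announces $-yD(y)$ for the current $D$, a number of modulus at most $1/29$. The new $D$ vanishes at $y$ and increases on the interval, since its derivative is at least $1/10-\sum_{j\ge2}j\,30^{1-j}>0$.

If the learner now plays $h\ge1/2$, nature announces $1$ and keeps the right half of the interval, where the leader plays 0. Otherwise it announces $-1$ and keeps the left half, where the leader plays 1.

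For $\alpha$ in the final interval, each triple of steps adds at least $\frac12-\frac1{10}-\frac1{29}>\frac13$ to the regret against $\mathcal W_{\alpha,\infty}$. Any remaining outcomes are zero. ■

## Appendix B. Proof of the Upper Bound

By monotonicity we may assume that $T$ is a power of two exceeding a large absolute constant. All implied constants are absolute. Put

$$\Lambda=NKT,\qquad b=\ln\Lambda,\qquad A=\min\{\sqrt{NT},\ T^{2/3}\}.$$

Let $\mathcal P(n,H)$ be the set of nonzero integer polynomials of degree less than $n$ with coefficients in $[-H,H]$. Each polynomial

$$D_t^{ij}=K(L_t^i-L_t^j)$$

is zero or belongs to $\mathcal P(t,K)$.

Call $\alpha\in(0,1)$ *regular* if it is at distance at least $2^{-\Lambda^{c_0}}$ from every complex root of every member of $\mathcal P(T,NK)$. The absolute constant $c_0$ is fixed in Step 1 below.

A *tracker* is a rule that outputs a real number $\hat\alpha_t$ from the experts' losses up to step $t$. It *tracks* $\alpha$ on a play if

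$$|D_t^{ij}(\hat\alpha_t)-D_t^{ij}(\alpha)|\le\Lambda^{-3}|D_t^{ij}(\alpha)|\qquad\text{for all }t,i,j. \tag{3}$$

**Lemma 6** *For each integer $m\in[1,T]$ there is a family of $\exp(O(\sqrt m\,Ab^5))$ trackers with the following property. On every play of resolution $K$, every regular $\alpha$ with $\alpha^m\le1/2$ is tracked by some member of the family.*

The lemma is proved in Appendix C. Its bound worsens as the memory $m$ grows. The discounted regret bound for the WAAd will compensate for this.

We use two standard results (Cesa-Bianchi and Lugosi, 2006, Theorems 2.2 and 2.4). Exponential weights over $M$ strategies can achieve regret at most $\sqrt{T\ln M}$ if the losses at each step lie in an interval of length 1. If the losses lie in $[0,2]$ and some strategy has total loss $X$, then exponential weights with rate $\zeta/2$ lose at most

$$(1+\zeta)(X+2\zeta^{-1}\ln M). \tag{4}$$

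**Proof** [of Theorem 2]

Write $\theta=\eta\alpha$ and $L_t^*=\min_iL_t^i$. The benchmark's weights are proportional to $e^{-u_i}$, where

$$u_i=\theta\big(L^i_{t-1}(\alpha)-L^*_{t-1}(\alpha)\big)\ge0 .$$

Since $\sum_ie^{-u_i}\ge1$, changing each $e^{-u_i}$ by at most $\epsilon$ changes the weight vector by at most $2N\epsilon$ in $\ell_1$. In particular, changes of at most $1/\Lambda$ alter the total loss by at most 2.

*Step 1: reduction to regular parameters.* Consider the polynomials

$$\Lambda\theta P(\alpha)-jK,\qquad P\in\mathcal P(T,NK),\quad j=0,1,\ldots,\Lambda^2 .$$

By continuity, it suffices to compete with parameters $\alpha<1$ and $\theta$ at which none of them vanishes.

A non-empty subset of $\mathbb R^2$ defined by strict integer polynomial inequalities of degree at most $d$ and coefficient bit length at most $\tau$ contains a rational point of bit length $\tau d^{O(1)}$ (Basu et al., 1996). We may therefore replace $(\alpha,\theta)$ by a rational point of $(0,1)\times(0,\infty)$ that has bit length $\Lambda^{O(1)}$ and gives the same signs.

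The leaders are unchanged. Each $u_i$ either changes by at most $1/\Lambda$ or stays above $\Lambda$. So the total loss changes by at most 2.

At the new point, $|P(\alpha)|\ge2^{-\Lambda^{O(1)}}$ for all $P\in\mathcal P(T,NK)$, while $|P'|\le\Lambda2^T$ on $|z|\le2$. Hence, for a suitable $c_0$, the new $\alpha$ is regular and $\theta\le2^{\Lambda^{c_0}}$.

*Step 2: the case $\theta\le\Lambda$.* Let $a$ be $\alpha$ rounded up to a multiple of $\Lambda^{-5}$. Then

$$|L_t^i(a)-L_t^i(\alpha)|\le T^2\Lambda^{-5}\le\Lambda^{-3}.$$

If $\theta\le\Lambda$, round $\theta$ in the same way. Each $u_i$ changes by at most $1/\Lambda$. So one of $\Lambda^{11}$ grid strategies is within 2 of the benchmark's loss. From now on assume $\theta>\Lambda$.

*Step 3: a baseline for each grid point $a$.* Put

$$m=\min\{T,\lceil1/(1-a)\rceil\},\qquad G=4T\sqrt{b/m},\qquad\mu_t=L_t^*(a)-aL_{t-1}^*(a),$$

with $m=T$ when $a=1$. The *excess* of a strategy is its total loss minus $\sum_t\mu_t$.

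The strategy $\mathcal W_{a,\eta_a}$ with $\eta_a=\sqrt{b/m}$ has excess at most $G$. To see this, follow the argument for Theorem 4 of Al-baghdadi et al. (2022) and put

$$\Phi_t=-\eta_a^{-1}\ln\Big(N^{-1}\sum_ie^{-\eta_aL_t^i(a)}\Big).$$

Hoeffding's lemma and the concavity of $y^a$ give $\ell_t\le\Phi_t-a\Phi_{t-1}+\eta_a/8$. Also $\Phi_0=0$ and $\Phi_t\le L_t^*(a)+b/\eta_a$. Summing, and using $1+(1-a)T\le3T/m$, bounds the excess by

$$\frac{3Tb}{m\eta_a}+\frac{\eta_aT}{8}\le G .$$

Define the *lag* of a weight vector $p$ at step $t$ as $\sum_ip^i(L^i_{t-1}(a)-L^*_{t-1}(a))$. Call $p$ *admissible* if its lag is at most $2/T$. We have

$$\ell_t^i\ge\mu_t-a\big(L_{t-1}^i(a)-L_{t-1}^*(a)\big),\qquad\mu_t\ge\min_i\ell_t^i .$$

Hence the shifted loss $\ell_t-\mu_t+2/T$ of an admissible vector lies in $[0,2]$.

Since $ue^{-u}\le1$, the benchmark's lag is at most $N/\theta+2\Lambda^{-3}\le1/T+2\Lambda^{-3}$. So it is admissible and its excess is at least $-2$.

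*Step 4: a pool for each $a$.* Let $k=C_1\sqrt m\,Ab^5$ with $C_1$ a large constant. If $k\ge G$, then $\mathcal W_{a,\eta_a}$ has regret at most $G+2\le\sqrt{kG}+2$. This includes the case $m=T$.

Suppose $k<G$. Then $m<T$ and $\alpha^m\le a^m\le1/2$. Combine each tracker of Lemma 6 with each power $\hat\theta$ of $1+\Lambda^{-3}$ in $[1,2^{\Lambda^{c_0}}]$. The corresponding strategy uses weights proportional to $\exp(-\hat\theta L_{t-1}^i(\hat\alpha_{t-1}))$. Whenever these are not admissible, it follows a leader for $a$ instead. The pool has at most $e^k$ members.

By (3), some member reproduces every $u_i$ with relative error at most $3\Lambda^{-3}$. It then reproduces every $e^{-u_i}$ with absolute error at most $3\Lambda^{-3}$. Its lag exceeds the benchmark's by at most $6NT\Lambda^{-3}$, so it is always admissible. Its total loss is within 2 of the benchmark's.

Merge the pool using the shifted losses, with $\zeta=\sqrt{k/G}$. If the benchmark's excess is at most $G$, then (4) gives regret at most $5\sqrt{kG}+O(1)$. If its excess is greater than $G$, then $\mathcal W_{a,\eta_a}$ already beats it.

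*Step 5: the final merge.* Merge the grid strategies, the strategies $\mathcal W_{a,\eta_a}$ and the merged pools. There are $\Lambda^{O(1)}$ of them, so this costs $O(\sqrt{Tb})$. The memory $m$ cancels in the product $kG=O(TAb^{11/2})$. The total regret is $O(\sqrt{TA}\,b^3)$, as required. ■

## Appendix C. Proof of the Tracking Lemma

A sender who knows $\alpha$ and the whole play writes a string of bits. A receiver reads the string while observing the losses online. Each fixed string defines a tracker, with arbitrary output if the string is malformed. It suffices to achieve (3) with $O(\sqrt m\,Ab^5)$ bits.

### C.1. Zooming and Looking Ahead

The receiver holds a closed complex disc $U$ containing $\alpha$, initially $|z|\le2$. A polynomial $P$ is *$\epsilon$-flat* on $U$ if $|P(z)-P(\alpha)|\le\epsilon|P(\alpha)|$ for all $z\in U$.

**Zoom.** Suppose the receiver knows a list $\mathcal S\subseteq\mathcal P(T,NK)$ and an accuracy $\epsilon\le\Lambda^{-2}$. Then

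$$O\big(\ln(1+|\mathcal S|)+\ln(1/\epsilon)\big)$$

bits specify a disc $U'\subseteq U$ with the following properties:

- every member of $\mathcal S$ is $\epsilon$-flat on $U'$;
- $\operatorname{rad}U'\le\epsilon\operatorname{rad}U$;
- the centre of $U'$ is real and lies within $\Lambda^{-5}\operatorname{rad}U'$ of $\alpha$.

Indeed, let $r$ be the smaller of $\operatorname{rad}U$ and the distance from $\alpha$ to the roots of $\mathcal S$. Let $2^{-j}\le r<2^{1-j}$. If $r=\operatorname{rad}U$, the receiver can compute $j$, and the *anchor* is the centre of $U$. Otherwise the sender names the nearest root, whose real part is the anchor, and sends $j$. By regularity, $j$ takes $O(b)$ bits.

The new radius is $r'=\epsilon2^{-j}/(3T)$. The sender gives the offset of $\alpha$ from the anchor to the nearest multiple of $\Lambda^{-5}r'$, which determines the new centre. Every point of $U'$ is within $\epsilon r/(2T)$ of $\alpha$. This gives $U'\subseteq U$, and flatness follows by factorising each polynomial.

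The accuracy is $\Lambda^{-2}$ unless stated otherwise.

The receiver outputs the centre of its current disc. If no nonzero $D_t^{ij}$ has a root in a disc produced by a zoom, factorisation bounds the relative error in (3) by $(1+2\Lambda^{-5})^T-1\le\Lambda^{-3}$. So it suffices to keep these roots out of the disc.

If $\sqrt m\,A\ge T$, one zoom on $\mathcal P(T,K)$ does this with $O(Tb)$ bits. Otherwise let $B\le T$ be the least power of two with $B\ge\sqrt m\,A$. The string then starts with a *preliminary zoom* on $\mathcal P(B,NK)$.

**Look-ahead.** A *continuation* of $D_s^{ij}$ to time $t>s$ is a polynomial

$$z^{t-s}D_s^{ij}+R,\qquad R\in\mathcal P(t-s,K)\cup\{0\}.$$

A look-ahead on an interval $(s,s+n]$ takes place at time $s$. For each $i,j$ and each $t$ in the interval, the receiver selects as *candidate* the first nonzero continuation, in a fixed order, that has a root in $U$, if there is one. A zoom on the candidates gives $U'$ at a cost of $O(\ln(1/\epsilon))$ bits.

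The look-ahead *fails* if some actual nonzero $D_t^{ij}$ in the interval has a root in $U'$. One further bit tells the receiver whether it fails.

**Lemma 7** *Let $n\le B$, and let all of $\mathcal P(B,NK)$ be $\epsilon$-flat on $U$. Suppose that a look-ahead of length $n$ and accuracy $\epsilon$ fails because of $D=D_t^{ij}$. Then the candidate $\hat D$ for $(i,j,t)$ exists, $Q=D-\hat D$ belongs to $\mathcal P(n,2K)$, and*

$$\tfrac12|Q(\alpha)|\le|\hat D(\alpha)|\le2|Q(\alpha)|,\qquad\sup_{U'}|D|\le6\epsilon|Q(\alpha)| .$$

**Proof** The candidate exists because $D$ itself qualifies. Being flat on $U'$, it has no root there, so $Q\ne0$. At a root $\rho\in U'$ of $D$ we have $Q(\rho)=-\hat D(\rho)$, and flatness gives the first claim. For $z\in U'$,

$$|D(z)|=|D(z)-D(\rho)|\le2\epsilon\big(|\hat D(\alpha)|+|Q(\alpha)|\big)\le6\epsilon|Q(\alpha)|.\qquad■$$

### C.2. Few Experts

Suppose $A=\sqrt{NT}$. Divide time into windows of length $B$ and look ahead on each window. If a look-ahead fails, treat the two halves of its interval recursively, each when it begins. If it fails on a single step, wait for that step's losses and zoom on the actual nonzero polynomials. This achieves (3).

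We claim that a window $(s,s+B]$ contains $O(Nmb)$ failures of each length $n$.

For a disc $U$ and $\tau>0$, form a graph on the experts. Join $i$ and $j$ if some continuation of $D_s^{ij}$ to time $s+B$ has modulus at most $\tau$ throughout $U$. Let $c(U,\tau)$ be the number of connected components. It cannot increase when $U$ shrinks or $\tau$ grows.

For a failure, choose $D$, $\hat D$ and $Q$ as in Lemma 7, and put

$$v=s+B-t,\qquad\tau=\alpha^v|Q(\alpha)|/(8N).$$

The polynomial $z^vD$ is a continuation to time $s+B$. Since $z^v$ is flat, its modulus on $U'$ is at most $12\Lambda^{-2}\alpha^v|Q(\alpha)|\le\tau$. Thus $i$ and $j$ are joined in the graph for $(U',\tau)$.

Suppose they were connected in the graph for $(U,\tau)$. Adding the continuations along a simple path gives a polynomial $g$ with $\sup_U|g|\le N\tau$. Put $f=z^v\hat D$. The terms from the first $s$ steps cancel in $f-g$, so $f-g$ is zero or belongs to $\mathcal P(B,NK)$.

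At a root of $\hat D$ in $U$ we have $|f-g|\le N\tau$. Flatness then gives $|f(\alpha)|\le3N\tau$. But Lemma 7 gives $|f(\alpha)|\ge4N\tau$. This contradiction proves

$$c(U',\tau)<c(U,\tau).$$

Label the failure by $c(U,\tau)\in\{2,\ldots,N\}$. By monotonicity, a later failure with the same label has a smaller threshold. If its time and polynomial are $t'$ and $Q'$, this says

$$|Q'(\alpha)|<\alpha^{t'-t}|Q(\alpha)|. \tag{5}$$

Suppose $\phi$ failures of length $n$ share a label. Their intervals are disjoint. Keep the first and then every $\lceil2+m/n\rceil$-th, so that the kept times differ by at least $n+m$. For each kept $Q$ in turn, list

$$Q,\ z^mQ,\ \ldots,\ z^{m\lfloor n/m\rfloor}Q .$$

The length $M$ of the whole list satisfies

$$\frac{\phi n}{4m}\le\frac{\phi\max(1,n/m)}{3+m/n}\le M\le2T^2 .$$

By (5) and $\alpha^m\le1/2$, the moduli of the listed values at $\alpha$ are nonzero and at least halve at each position.

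Such sequences are short, as in the lemma of Goemans reported by Radzik (1998). All $2^M$ subset sums have different values at $\alpha$. They are integer polynomials of degree less than $2n$ with coefficients at most $2KM$ in modulus. Hence

$$2^M\le(4KM+1)^{2n}.$$

So $M=O(nb)$ and $\phi=O(mb)$. Summing over labels proves the claim.

There are $O(b)$ lengths, and each failure causes at most two further messages of $O(b)$ bits. The total is

$$O\big(Bb+(T/B)Nmb^3\big)=O(\sqrt{NTm}\,b^3).$$

### C.3. A Gap between Polynomial Values

For a nonzero integer polynomial $P$ with leading coefficient $a_P$ and roots $\xi$, the Mahler measure is $\mathcal M(P)=|a_P|\prod_\xi\max(1,|\xi|)$. It is multiplicative, and $1\le\mathcal M(P)\le\|P\|_1$, the sum of the moduli of the coefficients. For an algebraic number $\xi$, let $\mathcal M(\xi)$ be the measure of its minimal polynomial over $\mathbb Z$. We need three classical facts.

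- **Liouville's inequality** (Waldschmidt, 2000, Chapter 3). If $\xi$ has degree $d$ and $P(\xi)\ne0$, then $|P(\xi)|\ge\|P\|_1^{1-d}\mathcal M(\xi)^{-\deg P}$.
- **Dobrowolski (1979).** If $\xi\ne0$ has degree $d$ and is not a root of unity, then $\ln\mathcal M(\xi)\ge c'/\ln^3(3d)$ for an absolute $c'>0$.
- **Mahler (1964).** The roots of a squarefree integer polynomial $P$ of degree $d\ge2$ are at least $d^{-(d+2)/2}\mathcal M(P)^{1-d}$ apart.

**Lemma 8** *There is an absolute constant $C_0$ with the following property. Let $\Lambda^{-1}\le\alpha\le1-\Lambda^{-1}$ and $n\le B\le T$. If $Q\in\mathcal P(n,2K)$, $R\in\mathcal P(B,2K)$ and $0<|Q(\alpha)|\le e^{-C_0Bb^5}$, then $|R(\alpha)/Q(\alpha)|$ is either at most $\Lambda^{6n}$ or at least $\Lambda^B$.*

**Proof** Let $\xi$ be a root of $Q$ nearest to $\alpha$. Let $r$ be its multiplicity, $d$ its degree, and $\delta=|\alpha-\xi|$. Since $\delta^{\deg Q}\le|Q(\alpha)|$, we have $\delta\le\Lambda^{-2}$ and so $0<|\xi|<1$. Also $dr<n$ and $\mathcal M(\xi)^r\le\mathcal M(Q)\le\Lambda$. Dobrowolski's theorem gives $r=O(b^4)$.

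For $P\in\{Q,R\}$ put $P_j=P^{(j)}(\xi)/j!$. The integer polynomial $P^{(j)}/j!$ has norm at most $\Lambda^{j+1}$. Hence

$$\sum_{l\ge j}|P_l|\delta^l\le2\Lambda^{j+1}\delta^j\le\Lambda^{2n}\delta^j\qquad(j\le r). \tag{6}$$

By Liouville's inequality, any nonzero $P_j$ with $j\le r$ has modulus at least $\Lambda^{-2n-\deg P}$.

Every other root $\xi'$ of $Q$ satisfies $|\xi-\xi'|\le2|\alpha-\xi'|$. Therefore

$$|Q(\alpha)|\ge2^{-n}|Q_r|\delta^r\ge\Lambda^{-4n}\delta^r. \tag{7}$$

Since $r=O(b^4)$, a sufficiently large $C_0$ now forces $\delta\le\Lambda^{-10B}$.

If $R_j=0$ for all $j<r$, then (6) and (7) give $|R(\alpha)|\le\Lambda^{6n}|Q(\alpha)|$. Otherwise let $j<r$ be the first index with $R_j\ne0$. Then

$$|R(\alpha)|\ge\delta^j(\Lambda^{-3B}-\Lambda^{2B}\delta)\ge\Lambda^{-4B}\delta^j,$$

while (6) gives $|Q(\alpha)|\le\Lambda^{2B}\delta^r$. The ratio is at least $\Lambda^{-6B}/\delta\ge\Lambda^B$. ■

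### C.4. Many Experts

Suppose $A=T^{2/3}$. Let $n$ be the least power of two with $n\ge T^{1/3}$. Perform the preliminary zoom with accuracy $e^{-2C_0Bb^5}$, at a cost of $O(Bb^5)$ bits.

Time is divided into phases. A phase starts with a *long* look-ahead on the next $B$ steps, truncated at $T$, with accuracy $\Lambda^{-8n}$. Whether it fails is ignored. The phase continues with *short* look-aheads on consecutive intervals of length $n$. It ends after $B$ steps, at time $T$, or after the first interval whose short look-ahead fails.

A failed short look-ahead is repaired at once by a zoom on all nonzero continuations over its interval. This costs $O(nb)$ bits and ensures (3). It remains to count the failed phases.

Consider such a phase. Let its long look-ahead pass from $U_0$ to $U_1$, and its failed short look-ahead from $U$ to $U'$. Let $D$ cause the failure. Since $U'\subseteq U\subseteq U_1$, Lemma 7 applies to both look-aheads and gives

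$$D=\tilde D+R=\hat D+Q,\qquad R\in\mathcal P(B,2K),\quad Q\in\mathcal P(n,2K).$$

Here $\tilde D$ has a root $\tilde\rho\in U_0$ and $\hat D$ has a root $\hat\rho\in U$.

We check the hypotheses of Lemma 8. From $\alpha^m\le1/2$ we get $\alpha\le1-1/(2m)\le1-\Lambda^{-1}$. The polynomial $z$ is flat on $U'$, so the root of $D$ in $U'$ is nonzero and has modulus at most $2\alpha$. Nonzero roots of $D$ have modulus at least $1/(K+1)$, and hence $\alpha\ge\Lambda^{-1}$.

Next, $|Q(\alpha)|\le2|Q(\hat\rho)|=2|D(\hat\rho)|$. The disc $U$ lies in the unit disc and contains a root of $D$, so

$$|Q(\alpha)|\le4KT^2\operatorname{rad}U\le e^{-C_0Bb^5}.$$

Lemma 7 for the long look-ahead also gives $|Q(\alpha)|\le2\sup_{U_1}|D|\le12\Lambda^{-8n}|R(\alpha)|$. This excludes the first alternative of Lemma 8, so $|R(\alpha)|\ge\Lambda^B|Q(\alpha)|$. Consequently

$$|\hat D(\tilde\rho)|=|R(\tilde\rho)-Q(\tilde\rho)|\ge\tfrac14\Lambda^B|Q(\alpha)|\ge\tfrac18\Lambda^B|\hat D(\alpha)|. \tag{8}$$

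The ratio $|\hat D(\tilde\rho)/\hat D(\alpha)|$ is the product of $|\tilde\rho-\xi|/|\alpha-\xi|$ over the roots $\xi$ of $\hat D$. Since $\operatorname{rad}U_0\le2e^{-2C_0Bb^5}$, the roots at distance at least $\Lambda^{-2}$ from $\alpha$ together contribute a factor of at most 2.

The remaining roots are nonzero and have modulus at most $1-1/(4m)$. There are at most $4mb$ of them, because the reversed polynomial has Mahler measure at most $\Lambda$. They lie outside $U'$, so each contributes at most $5\operatorname{rad}U_0/\operatorname{rad}U'$. By (8),

$$\big(5\operatorname{rad}U_0/\operatorname{rad}U'\big)^{4mb}\ge\Lambda^B/16 .$$

As $B/m\ge T^{1/6}$ is large, a failed phase shrinks the radius by a factor of at least $e^{B/(9m)}$.

On the other hand, $U_0$ contains two distinct roots of $D\hat D$, namely a root of $D$ inside $U'$ and $\hat\rho$ outside it. Mahler's bound for the squarefree part of $D\hat D$ gives $\operatorname{rad}U_0\ge e^{-O(Tb)}$. There are therefore $O(Tbm/B)$ failed phases.

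There are $O(T/B)$ other phases. The total number of bits is

$$O\Big(Bb^5+\frac Tn\,b+\frac{Tbm}{B}\,nb\Big)=O\big(T^{2/3}\sqrt m\,b^5\big).$$

Together with Section C.2, this proves Lemma 6. ■
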